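\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newenvironment{pf}{\par\vspace{1mm}\noindent{\em Proof:} }%
{\hfill$\square$\par\vspace{1mm}}

\begin{document}

\title{A Counting Approach to Spectrum Auction Analysis in HetNets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-band relays extend the reach of an LTE-Advanced cell, but compete with
its users for resource blocks. Zhang, Li and Wu proposed a primal-dual
auction for sharing homogeneous blocks, and showed by dual fitting that it
attains a fraction $(\delta-2)/(\delta e-2)$ of the optimal social welfare,
where $\delta>2$ is the supply divided by the largest demand. We give a
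short proof of a stronger guarantee for the same allocation rule. Its
exponential stopping test merely counts allocated blocks, so feasibility,
welfare and payments can all be read from one sorted list. The ratio
improves to more than $1-2/\delta$, and we determine its exact worst case.
The critical payments have a closed form and make the auction truthful and
individually rational. When they are instead approximated by the original
binary search with tolerance $\epsilon$, a false bid gains at most
$\epsilon$, and an example shows that this gain can be positive.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A heterogeneous cellular network (HetNet) can serve the edge of a cell
through relay nodes (RNs), whose backhaul uses the band of the donor base
station. The RNs and the user equipments (UEs) then draw on one supply of
resource blocks (RBs). Only the owner of a device knows what those RBs are
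worth to it, which makes an auction a natural way to divide them.

Zhang, Li and Wu \cite{zlw} designed such an auction for their relaying base
station (BS) model. There are $N$ interchangeable RBs, the largest request
is for $m$ of them, and $\delta=N/m>2$. Their main theorem
\cite[Theorem~7]{zlw} states that the auction is truthful and individually
rational, and that its social welfare is at least a fraction
\[
\alpha=\frac{\delta-2}{\delta e-2}
\]
of the optimum. Their proof, the only one we know of, dualizes a linear
programming relaxation, rescales the dual iterates to make them feasible,
and bounds the growth of an exponential potential. Truthfulness is then
drawn from Myerson's characterization \cite{myerson}.

We replace these steps by a count. The exponential test that ends the
allocation loop fails exactly when $K=N-2m+1$ or more RBs have been sold.
Now split every bid into bids for single RBs, and sort them. The auction
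collects the best $K$, and no feasible solution collects more than the best
$N$. Hence the ratio is at least
\[
\frac{K}{N}>1-\frac{2}{\delta}>\alpha .
\]
The same list gives the payments: a winner's critical price per RB is the
$K$th highest single-RB bid of its rivals. The proof invokes no outside
result, and the ratio $K/N$ is attained for all $N>2m$.

One point in the original statement needs care. The proof in \cite{zlw}
treats the output of a binary search with tolerance $\epsilon$ as the
critical price itself. With critical prices, we prove exact truthfulness.
With the search stopped at a fixed $\epsilon>0$, exact truthfulness is
false, and we prove it up to an additive $\epsilon$. Individual rationality
and the welfare bound hold without error in both cases.

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} fixes
the model. The proof occupies Sec.~\ref{sec:analysis}.
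Sec.~\ref{sec:eval} tests the guarantees on worst-case instances, and
Sec.~\ref{sec:conclusion} sums up.

\section{Background \& Related Work}
\label{sec:related}

\subsection{Background of Greedy Auctions}

\noindent{\bf Greedy Allocation.}
Ranking knapsack items by value per unit of size goes back to Dantzig
\cite{dantzig}. It is textbook material that a greedy prefix is nearly
optimal when all items are small \cite[Lecture~4]{roughgarden}. Our
averaging step is that classical bound, written for unit-size pieces so
that no fractional solution is needed. Mu'alem and Nisan \cite{mn} and
Aggarwal and Hartline \cite{ah} use greedy rules in truthful knapsack
auctions.

\noindent{\bf Critical Payments.}
Charging a winner the threshold above which it wins is the principle of
Vickrey \cite{vickrey} and Myerson \cite{myerson}. Lehmann {\em et al.}
\cite{los} develop it for greedy auctions whose bidders may also misstate
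their demands. Our incentive argument is this standard one, applied to an
explicit threshold.

\subsection{Related Work}

Briest {\em et al.} \cite{bkv} give monotone primal-dual algorithms with
exponential prices for packing problems with many resources of large
capacity, with a welfare guarantee approaching $1/e$. Azar {\em et al.}
\cite{agg} raise the guarantee towards $1-1/e$. The analysis of Zhang
{\em et al.} \cite{zlw} is of the same kind. Our proof exploits the fact
that their model has a single price, which never influences the choice of
the next bidder.

The feasibility proofs in \cite[Theorem~3]{zlw} and \cite[Lemma~3.3]{agg}
already multiply out the price updates, to show that a large load stops the
loop. What we add is the use of the converse: with a single price, the loop
turns bidders away {\em only} when the load is large. This is what allows
the classical greedy bound to replace dual fitting.

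Lucier and Borodin \cite[Sec.~5.4]{lb} note that finding critical prices by
binary search introduces an additive error in incentives. We account for
that error in the auction of \cite{zlw}, and avoid it through a formula for
the prices.

\section{System Model}
\label{sec:model}

We use the relaying BS model of \cite{zlw}. The bidders form a set $\B$,
of which $\B_r$ are RNs and the others are UEs. Bidder $i$ submits a demand
$r_i$, which is a positive integer, and a price $v_i\ge0$. For
$S\subseteq\B$, write $r(S)=\sum_{i\in S}r_i$ and $v(S)=\sum_{i\in S}v_i$.

Each winner $i$ gets $r_i$ of the $N$ RBs for its exclusive use. A separate
pool, shared by the RNs for reaching their own UEs, must be as large as the
demand of every winning RN. As RBs are interchangeable, the winner
determination problem (WDP) is
\begin{equation}
\label{eq:wdp}
\begin{aligned}
\text{maximize}\quad & v(S),\qquad S\subseteq\B,\\
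\text{subject to}\quad & r(S)+\max_{i\in S\cap\B_r}r_i\le N,
\end{aligned}
\end{equation}
where an empty maximum is $0$. Let $\OPT$ be its optimal value. For
truthful bids, $v(S)$ is the {\em social welfare}.

Bidder $i$ has a true demand $\tilde r_i$ and a true valuation
$\tilde v_i$. It gains $\tilde v_i$ from receiving at least $\tilde r_i$
RBs, and nothing from fewer. Its {\em utility} is this gain less its
payment, and losers pay nothing. An auction is {\em truthful} if bidding
$(\tilde r_i,\tilde v_i)$ maximizes utility whatever the others bid. It is
{\em individually rational} if that bid never gives negative utility.

Throughout, all true and reported demands are below $N/2$, and
\[
m=\max_{i\in\B}r_i,\qquad \delta=N/m>2,\qquad K=N-2m+1 .
\]
This is the whole range in which the theorem of \cite{zlw} has content. For
$\delta<2$ its allocation rule accepts nobody, and for $\delta=2$ its
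update divides by zero. Ties are broken by a fixed order on the bidders.

\section{Auction Analysis for the Relaying BS Model}
\label{sec:analysis}

Algorithm~\ref{alg:alloc} is the allocation rule of \cite{zlw}. We leave
out only the bookkeeping variables, which have no effect on the winning set
$\C$.

\begin{algorithm}[!htp]
\caption{The Allocation Rule of \cite{zlw}}\label{alg:alloc}
\begin{algorithmic}[1]
\State $\C=\emptyset$; $\lambda=1/N$;
\While{$\C\ne\B$ and $N\lambda\le\exp(\delta-2)$}
  \State $\mu=\arg\max_{i\in\B\setminus\C}v_i/r_i$;
  \State $\C=\C\cup\{\mu\}$;
  \State $\lambda=\lambda\cdot\exp(\delta-2)^{r_\mu/(N-2m)}$;
\EndWhile
\end{algorithmic}
\end{algorithm}

Go through all bidders in the order of line~3, and for each bidder $i$
write down $r_i$ consecutive entries equal to $v_i/r_i$. Call the result
the {\em unit list} $d_1\ge d_2\ge\cdots$, and set $d_j=0$ beyond its end.
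The entries of bidder $i$ add up to $v_i$.

\begin{lemma}
\label{lem:count}
A bidder wins if and only if its first entry is among the first $K$
positions of the unit list.
\end{lemma}

\begin{pf}
Since $(\delta-2)/(N-2m)=1/m$, line~5 multiplies $\lambda$ by
$e^{r_\mu/m}$. Thus $N\lambda=e^{r(\C)/m}$ at every test, and
\[
N\lambda\le e^{\delta-2}\iff r(\C)\le N-2m=K-1 .
\]
So a bidder is accepted exactly when those ahead of it demand at most $K-1$
RBs in total.
\end{pf}

Feasibility and the approximation ratio both follow at once.

\begin{theorem}
\label{thm:alloc}
The output $\C$ of Algorithm~\ref{alg:alloc} is feasible for
WDP~(\ref{eq:wdp}), and $v(\C)\ge(K/N)\,\OPT$.
\end{theorem}

\begin{pf}
The entries of the last winner start by position $K$, so they end by
position $K+m-1=N-m$. This leaves at least $m$ RBs for the relay pool, and
$\C$ is feasible.

Every entry in the first $K$ positions belongs to a winner, while a
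feasible set owns at most $N$ entries. Therefore
\[
v(\C)\ \ge\ \sum_{j=1}^{K}d_j\ \ge\ \frac KN\sum_{j=1}^{N}d_j\ \ge\
\frac KN\,\OPT .
\]
The middle step holds because $K\le N$ and the running averages of a
non-increasing sequence do not increase.
\end{pf}

We turn to payments. Let $d^{-i}_1\ge d^{-i}_2\ge\cdots$ be the unit list
of the bidders other than $i$, again continued by zeros. The
{\em critical price} of $i$ is
\begin{equation}
\label{eq:price}
v_i^*=r_i\,d^{-i}_K .
\end{equation}
It does not depend on $v_i$. The payment rule of \cite{zlw}, shown in
Algorithm~\ref{alg:pay}, searches for this number.

\begin{algorithm}[!htp]
\caption{The Payment Rule of \cite{zlw}, for a Winner $i$}\label{alg:pay}
\begin{algorithmic}[1]
\State $a=0$; $b=v_i$;
\While{$b-a>\epsilon$}
  \State $c=(a+b)/2$;
  \State rerun Algorithm~\ref{alg:alloc} with $c$ in place of $v_i$;
  \State {\bf if} $i$ wins {\bf then} $b=c$ {\bf else} $a=c$;
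\EndWhile
\State $\Pi_i=(a+b)/2$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:price}
Bidder $i$ wins if $v_i>v_i^*$ and loses if $v_i<v_i^*$. For a winner,
Algorithm~\ref{alg:pay} returns $\Pi_i\le v_i$ with
$|\Pi_i-v_i^*|\le\epsilon/2$.
\end{lemma}

\begin{pf}
If $v_i/r_i>d^{-i}_K$, at most $K-1$ entries precede those of $i$. If
$v_i/r_i<d^{-i}_K$, at least $K$ do. Lemma~\ref{lem:count} gives the first
claim. By that claim, the search interval $[a,b]\subseteq[0,v_i]$ contains
$v_i^*$ at the start and after each step. Its final length is at most
$\epsilon$, and $\Pi_i$ is its midpoint.
\end{pf}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
In the relaying BS model with all demands below $N/2$,
Algorithm~\ref{alg:alloc} returns a feasible allocation whose value is at
least a fraction
\[
\frac{N-2m+1}{N}\ >\ 1-\frac2\delta\ >\ \frac{\delta-2}{\delta e-2}
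\]
of the optimum. Moreover:
\begin{enumerate}
\item If winners pay their critical prices, the auction is truthful and
individually rational.
\item If winners pay according to Algorithm~\ref{alg:pay} with
$\epsilon>0$, the auction is individually rational, and no false bid raises
a bidder's utility by more than $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{pf}
Feasibility and the ratio come from Theorem~\ref{thm:alloc}. The last
inequality holds because $\delta e-2>\delta$ for $\delta>2$.

1) Fix the bids of all bidders but $i$, and let $\theta$ be the critical
price of $i$ at its true demand. By Lemma~\ref{lem:price}, the truthful bid
earns $\max\{0,\tilde v_i-\theta\}\ge0$. A bid with $r_i<\tilde r_i$ earns
at most $0$. A bid with $r_i\ge\tilde r_i$ faces a critical price of at
least $\theta$: raising $r_i$ can only raise $m$, hence lower $K$, hence
raise $d^{-i}_K$. Such a bid earns $0$ if it loses, and at most
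$\tilde v_i-\theta$ if it wins.

2) By Lemma~\ref{lem:price}, no winner pays more than its bidding price,
and the utility of every bid is within $\epsilon/2$ of its utility in 1).
A false bid therefore gains at most $\epsilon/2+\epsilon/2$.
\end{pf}

The search can in fact be dropped. A winner's $r_i$ entries start by
position $K$, so deleting them moves position $K+r_i$ to position $K$. Thus
\[
v_i^*=r_i\,d_{K+r_i}\qquad\text{for every winner } i .
\]
After the bidders are sorted, the owner of any position can be looked up in
the prefix sums of their demands in $O(\log|\B|)$ time. All winners and
their exact payments are thus found in $O(|\B|\log|\B|)$ time, without
writing out the unit list.

\section{Evaluation}
\label{sec:eval}

We examine the guarantees on explicit instances. Nothing in this section is
needed for the proof above.

\noindent{\bf Social Welfare.}
The ratio in Theorem~\ref{thm:main} is exact for all positive integers $N$
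and $m$ with $N>2m$. Take $N$ UEs that bid $(r_i,v_i)=(1,1)$, and one UE
that bids $(m,1/2)$. The first $N$ UEs form a feasible set and no entry
exceeds $1$, so $\OPT=N$. By Lemma~\ref{lem:count}, the winners are $K$ of
these $N$ UEs, with total value $K$.

Table~\ref{tab:ratio} compares the old and new bounds. As $\delta$ grows,
the guarantee tends to $1$ rather than to $1/e$. This agrees with the
simulations in \cite{zlw}, where the welfare was close to the optimum.

\begin{table}[!htbp]
\caption{Welfare Guarantees for Algorithm~\ref{alg:alloc}}
\label{tab:ratio}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\delta$ & 3 & 5 & 10 & 25 & $\to\infty$\\
\hline
$(\delta-2)/(\delta e-2)$ & 0.162 & 0.259 & 0.318 & 0.349 & 0.368\\
\hline
$1-2/\delta$ & 0.333 & 0.600 & 0.800 & 0.920 & 1\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Payment Precision.}
Part 2) of Theorem~\ref{thm:main} cannot be made exact for any
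$\epsilon>0$. Let $N=3$, and let the only bidder be a UE with demand $1$
and valuation $\epsilon$. It wins at any bidding price. At a price of at
most $\epsilon$, the loop of Algorithm~\ref{alg:pay} is skipped and the UE
pays half of what it bid. Bidding $\epsilon/2$ instead of $\epsilon$
therefore saves it $\epsilon/4$. The exact truthfulness asserted in
\cite{zlw} must thus be read as a statement about critical prices, which is
part 1).

\section{Conclusion}
\label{sec:conclusion}

For homogeneous RBs and demands below $N/2$, the auction of Zhang, Li and
Wu accepts precisely the owners of the $N-2m+1$ best single-RB bids. A
comparison of two averages then gives its exact worst-case welfare ratio,
$(N-2m+1)/N$. One entry of the same list gives each winner's critical
price, and charging that price makes the auction truthful and individually
rational. The argument relies on RBs being interchangeable, and does not
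address the second auction of \cite{zlw}, for heterogeneous RBs.

\end{document}
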